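\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Gd}{\mathbb G_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb V_{\mathrm{div}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title[HJB equations for the three-dimensional CHNS system]{Extremal viscosity solutions, feedback control and failure of comparison for the three-dimensional Cahn-Hilliard-Navier-Stokes system}
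\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon control of the local Cahn-Hilliard-Navier-Stokes system, with regular or logarithmic potential, in a smooth bounded three-dimensional domain. The control is a body force bounded in $L^2$, the running cost is convex in the control, and the terminal cost is weakly continuous. The states are Leray-Hopf solutions, which are not assumed to be unique. When the energy is added to the state, the Hamilton-Jacobi-Bellman equation has a smallest and a largest viscosity solution. The smallest is the minimum of the cost over all controls and all weak solutions. The largest is the infimum of the costs that sampled feedback can guarantee for every weak solution. It is approached by controllers that observe finitely many modes and switch among finitely many forces.

We then use the unstable self-similar Navier-Stokes profile that Hou, Wang and Yang obtained by a computer-assisted proof. In every such domain and for every bound on the control, we find a tracking cost for which the two solutions differ at a singular state of finite energy. For this cost the comparison principle fails, no viscosity solution is continuous, and no sampled feedback can guarantee a cost close to the open-loop minimum.
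\end{abstract}
\keywords{Cahn-Hilliard equation, Navier-Stokes equation, Leray-Hopf solution, Hamilton-Jacobi equation, Viscosity solution, Feedback control, Comparison principle}
\subjclass{35F21, 35Q30, 49L20, 49L25, 49N35, 76D55}
\maketitle

\section{Introduction}
Diffuse interface theory describes a mixture of two viscous incompressible fluids by a velocity $u$ and a relative concentration $\varphi$. For fluids of equal density it leads to model H of Hohenberg and Halperin \cite{HH}, also called the Cahn-Hilliard-Navier-Stokes (CHNS) system:
\begin{equation}\label{chns}
\begin{aligned}
\varphi_t+u\cdot\nabla\varphi&=\Delta\mu, &\mu&=-\Delta\varphi+f(\varphi)&&\text{in }\Omega\times(0,T),\\
u_t-\Delta u+(u\cdot\nabla)u+\nabla\pi&=\mu\nabla\varphi+U,\quad&\operatorname{div}u&=0&&\text{in }\Omega\times(0,T),\\
u&=0,&\partial_n\varphi&=\partial_n\mu=0&&\text{on }\partial\Omega\times(0,T).
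\end{aligned}
\end{equation}
Here $\Omega\subset\R^3$ is a smooth bounded domain, $f=F'$ for a double-well potential $F$, and the force $U$ is the control. The physical constants have been set to one. The mean of $\varphi$ is conserved, and without forcing the energy
\[
\cE(\varphi,u)=\int_\Omega\Big(\frac12|u|^2+\frac12|\nabla\varphi|^2+F(\varphi)\Big)
\]
is dissipated.

Global weak solutions were constructed in \cite{Boyer,Abels}, and they are unique in two dimensions \cite{GMT}. In three dimensions the system contains the Navier-Stokes equations as the case of constant $\varphi$. Jia and \v Sver\'ak \cite{JS14,JS15} proposed that Leray-Hopf solutions lose uniqueness through the instability of a self-similar flow. Albritton, Bru\'e and Colombo proved this with a singular force, on $\R^3$ \cite{ABC} and in bounded domains \cite{ABC2}. Unforced unstable profiles were obtained with computer assistance by Hou, Wang and Yang \cite{HWY} and by Cadiot, Ionescu, Jia and Palasek \cite{CIJP}.

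The purpose of dynamic programming is to obtain feedback laws from a Hamilton-Jacobi-Bellman (HJB) equation, understood in the viscosity sense of Crandall and Lions \cite{CL}. Gozzi, Sritharan and \'Swi\k ech \cite{GSS02,GSS05} showed that the value function of the two-dimensional Navier-Stokes control problem is the unique viscosity solution of its HJB equation. Dharmatti and Perisetti \cite{DP} took up this program for the two-dimensional CHNS system with regular potential, and their paper is the starting point of this one. These works depend on uniqueness and continuous dependence for the state equation. In three dimensions there are results for equations with noise \cite{Manca} or with a nonlinear damping \cite{GM1,GM2}. The undamped deterministic problem was left open in \cite{GSS02}, and it is recorded as open in \cite{GM1,GM2}.

In this work we treat that problem in the energy space, for controls with $\|U(t)\|_{L^2}\le R$ and under the hypotheses (A1), (A2) below. Once a control can produce several flows, there are two value functions. The lower one, $\cV^-$, minimizes the cost over controls and weak solutions together. The upper one, $\cV^+$, is the best cost that feedback with finitely many decision times can guarantee, whichever weak solution occurs. We prove the following.
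\begin{enumerate}
\item $\cV^-$ and $\cV^+$ are the smallest and the largest viscosity solution of the HJB equation. Moreover, $\cV^+$ is the only solution that is an infimum of piecewise classical supersolutions (Theorem \ref{main}).
\item These supersolutions give controllers that read finitely many modes and switch among finitely many forces. Up to an arbitrarily small error, they guarantee as much as any sampled controller that knows the whole past of the flow (Theorem \ref{main}).
\item For every $\Omega$, $R$ and $T$ there is a quadratic tracking cost with $\cV^-\neq\cV^+$. For this cost, comparison fails and every viscosity solution is discontinuous. So is the value function obtained from any selection of Leray-Hopf solutions (Theorem \ref{gap}).
\end{enumerate}
The last assertion involves no definition of viscosity solution. Hence no change of test functions can extend the two-dimensional theory of continuous value functions to three dimensions. Deleting the phase variable gives the same three results for the Navier-Stokes equations.

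Result (3) uses the computer-assisted theorem of \cite{HWY}, while (1) and (2) do not. The state in (3) has constant concentration and a velocity with one singular point. We make no claim that a gap occurs at smooth states, and we do not estimate the number of modes in (2).

Non-uniqueness alone does not imply (3). Near an unstable flow, a controller might use the instability to pass from one branch to another at almost no cost. We therefore construct a datum with two branches, one of which cannot be left by any bounded force in a short time. To find it, we lower the amplitude of the datum of \cite{HWY} to the first value at which uniqueness or stability is lost. This is the continuation proposed in \cite{JS15}, but we need no hypothesis on the type of bifurcation.

Several other ideas come from earlier work. Energy is used as a state variable in \cite{BFH}, and functionals of finitely many modes and the energy appear in \cite{GC}. Perron's method for viscosity solutions is due to Ishii \cite{Ishii}; for envelope solutions see \cite[Chapter V]{BCD}. Sampled strategies and proximal aiming come from \cite{KS,CLSW}, and feedback built from a minimum of smooth functions is used in \cite{AB}. Finite-rank corrections of the linearized energy estimate are used in \cite{HWY,CIJP}.

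The paper is organized as follows. Section 2 introduces the phase space and the weak solutions. Section 3 defines the two value functions. Section 4 identifies them as extremal viscosity solutions and constructs the feedback. Section 5 proves that they can differ.

\section{Mathematical setting}
We use the spaces of \cite{DP}. Thus $\Gd$ and $\Vd$ are the closures of the solenoidal test fields $C^\infty_{c,\sigma}(\Omega)$ in $L^2$ and $H^1_0$. The Stokes operator is $A$, the Neumann operator $-\Delta$ is $A_N$, and $B_N$ is the restriction of $A_N$ to functions of mean zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$. The potential satisfies the following condition.
\begin{itemize}
\item[(\textbf{A1})] $I=\R$ or $I=(-1,1)$, $F\in C(\bar I)\cap C^2(I)$, $F\ge0$, and $f'\ge-\theta$ for some $\theta\ge0$. If $I=(-1,1)$, then $f(r)\to\pm\infty$ as $r\to\pm1$.
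\end{itemize}
Up to an additive constant, this includes the potentials of \cite{DP} and the logarithmic potential. We fix the mean concentration $m\in I$ and set
\[
X=\{x=(\rho,v)\in H^1(\Omega)\times\Gd:\ \bar\rho=m,\ \rho\in\bar I\text{ a.e.},\ \cE(x)<\infty\}.
\]
We identify $x$ with the element $(\rho-m,v)$ of the Hilbert space
\[
Y=D(B_N^{1/2})'\times\Vd',\qquad\text{whose dual is }Y'=D(B_N^{1/2})\times\Vd .
\]
The sets $\{\cE\le K\}$ are compact in $Y$, by Rellich's theorem and Fatou's lemma. Let $P_n$ be the projection onto the first $n$ eigenfunctions of $B_N$ and of $A$.

Let $X_1$ consist of those $x\in X$ for which $v\in\Vd$, $\rho\in D(A_N)$, $\rho\in I$ a.e., $f(\rho)\in L^2$, and $\mu=A_N\rho+f(\rho)\in H^1$. For $x\in X_1$ define
\[
\cD(x)=\|\nabla v\|^2+\|\nabla\mu\|^2,\qquad \cE'(x)=(\mu-\bar\mu,v)\in Y',
\]
and define $b(x)\in Y$ by
\[
\langle b(x),(\vartheta,w)\rangle=(\rho v-\nabla\mu,\nabla\vartheta)+(v\otimes v-\nabla v,\nabla w)-(\rho\nabla\mu,w).
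\]
Outside $X_1$ we put $\cD=\infty$. System \eqref{chns} is $x'=b(x)+(0,U)$.

Put $F_0(r)=F(r)+\theta r^2/2$ and $f_0=F_0'$. We recall a classical fact \cite{Brezis}. The $L^2$-subdifferential of the convex functional $\mathcal F(\rho)=\int_\Omega(\frac12|\nabla\rho|^2+F_0(\rho))$ is $A_N\rho+f_0(\rho)$, with domain $\{\rho\in D(A_N):f_0(\rho)\in L^2\}$. On this domain $(A_N\rho,f_0(\rho))\ge0$.

\begin{lemma}\label{basic}
The set $\mathcal C_M=\{\cE+\cD\le M\}$ is compact in $H^1\times L^2$. On $\mathcal C_M$, the function $\cD$ is lower semicontinuous, and $\cE$ and $\langle b(\cdot),p\rangle$, $p\in Y'$, are continuous. For $x\in X_1$ with $\cE(x)\le K$,
\begin{equation}\label{drift}
\langle b(x),\cE'(x)\rangle=-\cD(x),\qquad\|b(x)\|_Y\le C_K(1+\cD(x))^{3/4}.
\end{equation}
\end{lemma}
\begin{proof}
If $[m-\delta,m+\delta]\subset I$, convexity gives $\delta|f_0(r)|\le f_0(r)(r-m)+C$. Testing $\mu$ with $\rho-m$ therefore bounds $\|f_0(\rho)\|_{L^1}$, and hence $\bar\mu$, on $\mathcal C_M$. Since $A_N\rho+f_0(\rho)=\mu+\theta\rho$, both $A_N\rho$ and $f_0(\rho)$ are bounded in $L^2$.

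Any sequence in $\mathcal C_M$ thus has a subsequence with $\rho_j\rightharpoonup\rho$ in $H^2$ and $v_j\rightharpoonup v$ in $\Vd$. Maximal monotonicity gives $f_0(\rho_j)\rightharpoonup f_0(\rho)$ in $L^2$, so $\mu_j\rightharpoonup\mu$ in $H^1$. Also $\rho_j\to\rho$ uniformly and in $H^1$, and $v_j\to v$ in $L^4$. This proves the assertions about $\mathcal C_M$.

The identity in \eqref{drift} follows from the definition of $b$. The bound follows from $H^1\subset L^6$ and $\|v\|_{L^4}^2\le C\|v\|^{1/2}\|\nabla v\|^{3/2}$.
\end{proof}

In particular, the topologies of $Y$ and $H^1\times L^2$ agree on $\mathcal C_M$. Energy can be lost in a weak limit, so we record an upper bound for it in the state:
\[
\cX=\{z=(x,e)\in X\times\R:\ \cE(x)\le e\},\qquad \cQ=[0,T]\times\cX,\qquad\cQ_K=\cQ\cap\{e\le K\}.
\]
We give $\cX$ the topology of $Y\times\R$, so that each $\cQ_K$ is compact. A physical initial datum $x$ corresponds to $(x,\cE(x))$. We call $z$ \emph{regular} if $x\in X_1$ and $e=\cE(x)$. Let $\cU_R=\{U\in\Gd:\|U\|\le R\}$, where $R>0$.

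\begin{definition}
A trajectory on $[\tau,\tau']$ with force $U\in L^\infty(\tau,\tau';\cU_R)$ is a map $z=(x,E):[\tau,\tau']\to\cX$, with $x=(\varphi,u)$, such that:
\begin{itemize}
\item[(i)] $\cD(x)\in L^1(\tau,\tau')$ and $x(t)=x(\tau)+\int_\tau^t(b(x)+(0,U))$ in $Y$ for all $t$;
\item[(ii)] $E=\cE(x)$ a.e., and $t\mapsto E(t)+\int_\tau^t(\cD(x)-(U,u))$ is nonincreasing.
\end{itemize}
\end{definition}

If $E(\tau)=\cE(x(\tau))$, then $x$ is a Leray-Hopf solution, that is, a weak solution satisfying the energy inequality from $\tau$ and from almost every later time. Every Leray-Hopf solution arises in this way: one extends the function in (ii) monotonically from those times. Restrictions and concatenations of trajectories are trajectories. Their existence is proved in Corollary \ref{exist}.

Let $c_0$ be the supremum of $(U,v)-\frac12\|\nabla v\|^2$ over $\cU_R\times\Vd$. Every trajectory satisfies
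\begin{equation}\label{energy}
E(t)+\frac12\int_\tau^t\cD(x)\le E(\tau)+c_0(t-\tau).
\end{equation}

\section{The control problem and its value functions}
The cost of a control and of a corresponding trajectory on $[\tau,T]$ is
\[
\cJ=\int_\tau^Tl(t,x(t),U(t))\,dt+g(x(T)).
\]
We impose the following condition.
\begin{itemize}
\item[(\textbf{A2})] The function $l:[0,T]\times X\times\cU_R\to\R$ is continuous and convex in $U$. On each set $\{\cE\le K\}$ it is bounded, and it is uniformly continuous in $(t,x)$ for the norm of $H^1\times L^2$, uniformly in $U$. On each such set, $g$ is continuous for the norm of $Y$.
\end{itemize}
For instance, (A2) holds for the model cost of \cite{DP},
\[
l=\tfrac12(\|\rho\|^2+\|v\|^2+\|U\|^2),\qquad g=\tfrac12(\|\rho\|^2+\|v\|^2_{\Vd'}).
\]

\begin{definition}
A strategy on $[\tau,\tau']$ consists of a partition $\tau=t_0<\dots<t_n=\tau'$ and of maps that assign to each history $x|_{[\tau,t_j]}$ a control in $L^\infty(t_j,t_{j+1};\cU_R)$. An outcome is a trajectory whose force on each interval is the assigned one. The strategy is finite if, for some $N$, it depends only on the history of $P_Nx$, and it assigns only constant controls from a fixed finite set.
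\end{definition}

For $\tau<T$ and $z\in\cX$ we define
\begin{align*}
\cV^-(\tau,z)&=\inf\{\cJ:\ \text{all controls and all trajectories with }z(\tau)=z\},\\
\cV^+(\tau,z)&=\inf_{\text{strategies}}\ \sup\{\cJ:\ \text{all outcomes with }z(\tau)=z\}.
\end{align*}
We also set $\cV^\pm(T,z)=g(x)$. Since trajectories exist, $\cV^-\le\cV^+$. By \eqref{energy}, both functions are bounded on each $\cQ_K$. They agree at any point where some optimal control produces only one solution.

\section{Hamilton Jacobi Bellman equations}
On $\cX$ the dynamic programming equation is
\begin{equation}\label{HJB}
\begin{aligned}
&\cW_t+\langle b(x),\cW_x\rangle-\cD(x)\cW_e+H(t,x,\cW_v+\cW_ev)=0,\qquad\cW(T,x,e)=g(x),\\
&H(t,x,q)=\inf_{U\in\cU_R}H^U(t,x,q),\qquad H^U(t,x,q)=(U,q)+l(t,x,U).
\end{aligned}
\end{equation}
By \eqref{drift}, this is formally the HJB equation of \cite{DP} for the function $\cW(t,x,\cE(x))$.

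\begin{definition}
A test function is $\psi=\zeta(t,x)+h(t,e)$, where $\zeta\in C^1([0,T]\times Y)$, $h\in C^1([0,T]\times[0,\infty))$ and $h_e>0$. It is cylindrical if $\zeta(t,x)=\zeta(t,P_nx)$ for some $n$.
\end{definition}

At regular points, $\cH(\pm\psi)$ denotes the left side of the differential equation \eqref{HJB} evaluated at $\pm\psi$. At all other points we put $\cH(\pm\psi)=\mp\infty$. We define $\cH^U\psi$ in the same way, with $H^U$ in place of $H$.

\begin{definition}\label{visc}
An upper semicontinuous $\cW:\cQ\to\R$ is a viscosity subsolution if $\cW(T,\cdot)\le g$ and, for every test function $\psi$,
\begin{equation}\label{sub}
\cH\psi(t,z)\ge0\quad\text{at each global maximum $(t,z)$ of $\cW-\psi$ with $t<T$.}
\end{equation}
A lower semicontinuous $\cW$ is a viscosity supersolution if $\cW(T,\cdot)\ge g$ and $\cH(-\psi)\le0$ at each global minimum of $\cW+\psi$ with $t<T$. A locally bounded $\cW$ is a viscosity solution if its upper semicontinuous envelope $\cW^*$ is a subsolution and its lower semicontinuous envelope $\cW_*$ is a supersolution.
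\end{definition}

As in \cite{GSS05,DP}, the definition requires contact points to be regular. It differs from the definition in \cite{DP} in three ways. The coercive part of $\psi$ is a function of the total energy, the smooth part is differentiable in $Y$, and solutions may be discontinuous and depend on $e$.

\begin{definition}
The class $\cP$ of piecewise classical supersolutions consists of the functions $\Psi=\min_{1\le i\le k}\psi_i$ with the following properties. Each $\psi_i$ is a cylindrical test function, $\Psi(T,\cdot)\ge g$, and there are $U_i\in\cU_R$ such that
\[
\cH^{U_i}\psi_i<0\quad\text{on }\{(t,z)\in\cQ:\ \psi_i=\Psi\}.
\]
\end{definition}
This class is closed under finite minima. The main theorem of this section is the following.

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[(i)] $\cV^+$ is upper semicontinuous, $\cV^-$ is lower semicontinuous, and both are viscosity solutions of \eqref{HJB}. The infimum defining $\cV^-$ is attained.
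\item[(ii)] Every subsolution is at most $\cV^+$, and every supersolution is at least $\cV^-$. Hence every viscosity solution lies between $\cV^-$ and $\cV^+$.
\item[(iii)] $\cV^+=\inf\cP$, and no other subsolution is an infimum of elements of $\cP$.
\item[(iv)] Let $\tau<T$, let $\mathcal Z\subset\cX$ be compact, and let $\beta\in C(\mathcal Z)$ satisfy $\beta>\cV^+(\tau,\cdot)$. There is a finite strategy such that every outcome starting from any $z\in\mathcal Z$ has $\cJ<\beta(z)$.
\end{itemize}
\end{theorem}

To treat $\cV^+$ and $\cV^-$ together, we let the force be $U+S$. The strategy chooses $U\in\cU$, while $S\in\mathcal S$ is part of the outcome. The running cost is $\ell(t,x,U,S)$, and
\[
H^U=\sup_{S\in\mathcal S}\{(U+S,q)+\ell\},\qquad H=\inf_{U\in\cU}H^U.
\]
There are two cases:
\begin{itemize}
\item[$(+)$] $\cU=\cU_R$, $\mathcal S=\{0\}$ and $\ell=l(t,x,U)$;
\item[$(-)$] $\cU=\{0\}$, $\mathcal S=\cU_R$, $\ell=-l(t,x,S)$, and $g$ is replaced by $-g$.
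\end{itemize}
The definitions above apply to both, with $U_i\in\cU$. The inf-sup value $\cV$ equals $\cV^+$ in case $(+)$ and $-\cV^-$ in case $(-)$. The map $\cW\mapsto-\cW$ exchanges the supersolutions of one case with the subsolutions of the other. Until Step 4 of the proof of Theorem \ref{main}, we work in either case.

\subsection{Properties of test functions}
\begin{lemma}\label{test}
Let $\psi$ and $\psi_j$ be test functions.
\begin{itemize}
\item[(a)] $\cH^U\psi$ is bounded above on $\cQ_K$, uniformly in $U$. Suppose that $(t_j,z_j)\to(t,z)$ and that the first derivatives of $\psi_j$ at $(t_j,z_j)$ converge to those of $\psi$ at $(t,z)$. Then
\[
\limsup_j\cH^U\psi_j(t_j,z_j)\le\cH^U\psi(t,z),\qquad\liminf_j\cH(-\psi_j)(t_j,z_j)\ge\cH(-\psi)(t,z).
\]
\item[(b)] If $\cH^{U(t)}\psi(t,z(t))\le c$ a.e.\ along a trajectory with force $U+S$, then $\psi(t,z(t))+\int_\tau^t\ell-ct$ is nonincreasing.
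\item[(c)] If $\psi$ has a global minimum on $\cQ$ at $(t,z)$ with $t<T$, then $z$ is regular, and $\psi_x=-\psi_e\cE'(x)$ and $\psi_t\ge0$ at this point.
\end{itemize}
\end{lemma}
\begin{proof}
(a) At regular points of $\cQ_K$, estimate \eqref{drift} gives $\cH^U\psi\le C(1+\cD)^{3/4}-c\cD$ with $c>0$. The same bound holds for $-\cH(-\psi)$, and it holds uniformly along the given sequence. Unless the assertion is trivial, the relevant subsequence therefore consists of regular points with $x_j$ in one set $\mathcal C_M$. By Lemma \ref{basic} and (A2), the point $z$ is regular, $\cD(x)\le\liminf\cD(x_j)$, and all other terms converge.

(b) The curve $x$ is absolutely continuous in $Y$, so the chain rule applies to $\zeta$. For $t<t'$, the monotonicity of $h$ gives
\[
h(t',E(t'))\le h\Big(t',E(t)+\int_t^{t'}\big((U+S,u)-\cD(x)\big)\Big).
\]
Sum over a partition and let its mesh tend to zero. Since $E$ has at most countably many discontinuities, the increment of $h$ is at most $\int(h_t+h_e((U+S,u)-\cD(x)))$. This proves (b).

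(c) Since $h_e>0$, we have $e=\cE(x)$. Clearly $\psi_t\ge0$. The functional $\cE_0=\mathcal F(\rho)+\frac12\|v\|^2$ is convex. Hence for $x'\in X$ and $0<r<1$,
\[
\cE(x+r(x'-x))\le\cE(x)+r\big[\cE_0(x')-\cE_0(x)-\theta(\rho,\rho'-\rho)\big].
\]
Put $(\vartheta,w)=-\psi_x/\psi_e\in Y'$. Using minimality and letting $r\to0$, we obtain
\[
\cE_0(x')-\cE_0(x)\ge(\vartheta+\theta\rho,\rho'-\rho)+(w,v'-v).
\]
Thus $v=w$, and $\rho$ minimizes $\mathcal F-(\vartheta+\theta\rho,\cdot)$ among functions of mean $m$. As a function of the prescribed mean, the infimum is convex and finite on $I$, so it has a subgradient at $m$. Therefore $\vartheta+\theta\rho+\mathrm{const}\in\partial\mathcal F(\rho)$. This says that $x\in X_1$ and $\mu-\bar\mu=\vartheta$.
\end{proof}

\subsection{From subsolutions to trajectories}
\begin{proposition}\label{viab}
Let $\cW:\cQ\to\R$ be upper semicontinuous and satisfy \eqref{sub}. Let $\tau<\tau'\le T$, $\hat z=(\hat x,\hat e)\in\cX$ and $U\in L^\infty(\tau,\tau';\cU)$. Then there are $S\in L^\infty(\tau,\tau';\mathcal S)$ and a trajectory with force $U+S$ and $z(\tau)=\hat z$ such that
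\[
\cW(\tau,\hat z)\le\int_\tau^{\tau'}\ell\,dt+\cW(\tau',z(\tau')).
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: An Euler scheme.} Let $K=\hat e+c_0T+2$. Choose a nondecreasing $C^1$ function $h_\infty(e)$ that vanishes on $[0,K]$ and satisfies $\cW-h_\infty\to-\infty$ uniformly as $e\to\infty$. For small $\eta>0$ and $(t',y,E)\in\R\times Y\times\R$, put
\[
\Pi=\frac{|t-t'|^2+\|x-y\|_Y^2}{2\eta^3}+\eta\exp\Big(\frac{e-E}{\eta^2}\Big),\qquad\cW_\eta(t',y,E)=\max_{(t,x,e)\in\cQ}(\cW-h_\infty-\Pi).
\]
Divide $[\tau,\tau'-\eta]$ by the points $t_j=\tau+j\lambda$, $0\le j\le n$. The step $\lambda\le\eta$ is fixed below. Let $U_j$ be the mean of $U$ on $[t_j,t_{j+1}]$.

We start from $(y_0,E_0)=(\hat x,\hat e)$ and maintain the inequalities
\begin{equation}\label{induct}
\cW_\eta(t_j,y_j,E_j)\ge\cW(\tau,\hat z)-\eta-\lambda\sum_{i<j}(\ell_i+3\eta),\qquad E_j\le\hat e+c_0(t_j-\tau).
\end{equation}
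Here the $\ell_i$ are values of $\ell$ on $\{\cE\le K\}$. Let $(s_j,x_j,e_j)$ be a maximizer for $\cW_\eta(t_j,y_j,E_j)$. By \eqref{induct}, the value of $\Pi$ there is bounded independently of $\eta$ and $\lambda$. So for small $\eta$,
\begin{equation}\label{near}
|s_j-t_j|<\eta,\qquad\|x_j-y_j\|_Y\le\eta,\qquad e_j\le E_j+\eta.
\end{equation}
In particular $s_j<T$ and $e_j<K$. Apply \eqref{sub} to the test function $h_\infty+\Pi$. It shows that $(x_j,e_j)$ is regular, and that for some $S_j\in\mathcal S$,
\begin{equation}\label{step}
\Pi_t+\langle b(x_j)+(0,U_j+S_j),\Pi_x\rangle+\Pi_e\big((U_j+S_j,v_j)-\cD(x_j)\big)+\ell_j\ge-\eta,
\end{equation}
where $\ell_j=\ell(s_j,x_j,U_j,S_j)$. Let $k_j=1/\eta$ if $E_j>e_j+\eta$, and $k_j=0$ otherwise. Define
\[
y_{j+1}=y_j+\lambda\big(b(x_j)+(0,U_j+S_j)\big),\qquad E_{j+1}=E_j+\lambda\big((U_j+S_j,v_j)-\cD(x_j)-k_j\big).
\]

For small $\eta$ we have $k_j\Pi_e\le\eta^{-2}\exp(-1/\eta)\le\eta$. Also $\Pi_e\ge\eta^{-1}\exp(-K/\eta^2)$. Hence \eqref{step} and \eqref{drift} bound $\cD(x_j)$ and $\|b(x_j)\|_Y$ by a constant that depends on $\eta$ but not on $j$ or $\lambda$.

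Use $(s_j,x_j,e_j)$ as a competitor at the next point of the scheme. Since $\Pi$ depends only on differences of its arguments, Taylor's formula and \eqref{step} give
\[
\cW_\eta(t_{j+1},y_{j+1},E_{j+1})\ge\cW_\eta(t_j,y_j,E_j)-\lambda(\ell_j+2\eta)-C_\eta\lambda^2.
\]
Fix $\lambda$ so small that $C_\eta\lambda\le\eta$ and that each increment of $y_j$ and $E_j$ is at most $\eta$. This closes the induction.

\textbf{Step 2: Passage to the limit.} By \eqref{near}, $E_n\ge-\eta$. Therefore
\begin{equation}\label{diss}
\lambda\sum_{j<n}\big(\tfrac12\cD(x_j)+k_j\big)\le K.
\end{equation}
Let $x^\eta,U^\eta,S^\eta$ be the piecewise constant interpolants, and let $y^\eta,E^\eta$ be the piecewise linear ones. Continue them by constants up to $\tau'$.

By \eqref{drift} and \eqref{diss}, $y^\eta$ is bounded in $W^{1,4/3}(\tau,\tau';Y)$. It stays within $2\eta$ of the compact set $\{\cE\le K\}$. The function $E^\eta-c_0t$ is bounded and nonincreasing. Along a subsequence, therefore, $y^\eta$ and $x^\eta$ converge uniformly in $Y$ to a curve $x$, $E^\eta\to E$ pointwise, and $S^\eta\rightharpoonup S$ in $L^2(\tau,\tau';\Gd)$. Also $U^\eta\to U$ in that space. Lower semicontinuity gives $\cE(x(t))\le E(t)$ for all $t$, and Fatou's lemma gives $\int\cD(x)\le2K$.

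Outside a set of times of measure at most $C/M+\eta$, both $x^\eta(t)$ and $x(t)$ lie in $\mathcal C_M$. By Lemma \ref{basic}, the following convergences hold in measure:
\[
x^\eta\to x\ \text{ in }H^1\times L^2,\qquad\cE(x^\eta)\to\cE(x),\qquad\langle b(x^\eta),p\rangle\to\langle b(x),p\rangle\quad(p\in Y').
\]
Together with the $L^{4/3}$ bound, this gives the state equation. By \eqref{near} and \eqref{diss}, $|E^\eta-\cE(x^\eta)|\le2\eta$ outside a set of measure at most $(K+1)\eta$. Thus $E=\cE(x)$ a.e. The energy inequality follows from the definition of $E_{j+1}$ and Fatou's lemma.

Along a further subsequence, the last maximizer $(s_n,x_n,e_n)$ converges to a point $(\tau',x(\tau'),e')\in\cQ$ with $e'\le E(\tau')$. We replace $E(\tau')$ by $e'$, which preserves the trajectory property. Finally, $\limsup\lambda\sum_j\ell_j\le\int\ell$ by (A2). In case $(-)$ this uses the weak lower semicontinuity of convex integral functionals. The conclusion follows from \eqref{induct} with $j=n$ and the upper semicontinuity of $\cW$.
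\end{proof}

\begin{corollary}\label{exist}
A trajectory exists for every initial state in $\cX$ and every force with values in $\cU_R$.
\end{corollary}
\begin{proof}
Take case $(+)$ with $l=0$. By Lemma \ref{test}(c) and \eqref{drift}, the function $\cW=0$ satisfies \eqref{sub}.
\end{proof}

\subsection{From supersolutions to feedback}
A controller that sees finitely many modes does not know the energy. It will use the estimate
\[
\cE_N(x)=\min_{x'\in X}\{\cE(x')+N\|P_N(x-x')\|_Y\}.
\]
This is a nonnegative continuous function of $P_Nx$. It increases to $\cE(x)$ as $N\to\infty$, because the sublevel sets of $\cE$ are compact. By Dini's theorem the convergence is uniform on each $\mathcal C_M$. By \eqref{energy}, a trajectory with $E(\tau)\le K_0$ spends time at most $C/M$ outside $\mathcal C_M$. Hence
\begin{equation}\label{estimator}
\int_\tau^{\tau'}|E(t)-\cE_N(x(t))|\,dt\to0\quad\text{uniformly over trajectories with }E(\tau)\le K_0.
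\end{equation}

Let $\Psi=\min_i\psi_i\in\cP$, with forces $U_i$. Put $\lambda=(\tau'-\tau)/n<1$ and $t_j=\tau+j\lambda$. On the window $[t_j,t_j+\lambda^2]$ the controller applies no force. On $[t_j+\lambda^2,t_{j+1}]$ it applies $U_{i_j}$, where $i_j$ is the first index that minimizes
\begin{equation}\label{rule}
\frac1{\lambda^2}\int_{t_j}^{t_j+\lambda^2}\psi_i\big(t,x(t),\cE_N(x(t))\big)\,dt .
\end{equation}
This is a finite strategy, since the $\psi_i$ are cylindrical.

\begin{proposition}\label{feedback}
Given $\Psi\in\cP$ and $K_0,\varepsilon>0$, one can choose $n$ and $N$ so that every outcome with $E(\tau)\le K_0$ satisfies
\[
\int_\tau^{\tau'}\ell\,dt+\Psi(\tau',z(\tau'))\le\Psi(\tau,z(\tau))+\varepsilon.
\]
\end{proposition}
\begin{proof}
All outcomes stay in $\cQ_K$, where $K=K_0+c_0T$. By Lemma \ref{test}(a), the set $\{\cH^{U_i}\psi_i\ge0\}\cap\cQ_K$ is compact, and $\psi_i>\Psi$ on it. So there is $\delta>0$ such that $\cH^{U_i}\psi_i<0$ on $\{\psi_i\le\Psi+\delta\}\cap\cQ_K$ for every $i$.

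Put $a_i(t)=\psi_i(t,z(t))+\int_\tau^t\ell$. Below, $C$ does not depend on $n$, $N$ or the outcome. Lemma \ref{test} gives two facts.
\begin{itemize}
\item Whatever the control, $a_i(t)-Ct$ is bounded and nonincreasing. In particular, $a_i$ has total variation at most $C$.
\item $a_i$ is nonincreasing on any interval on which $U=U_i$ and $a_i\le\min_{i'}a_{i'}+\delta$.
\end{itemize}
For $j<n$, let $M_j$ be the minimum over $i$ of the mean of $a_i$ on the $j$th window. Let $M_n=\min_ia_i(\tau')$. By the first fact,
\[
M_0\le\Psi(\tau,z(\tau))+C\lambda^2,\qquad M_{j+1}\le M_j+C\lambda\quad\text{for all }j.
\]
Suppose $\lambda^2\le\delta/2$. By \eqref{estimator} and \eqref{rule}, we can choose $N$, depending on $\lambda$, so that the mean of $a_{i_j}$ on the $j$th window is at most $M_j+\lambda^2$.

Call $j$ good if every $a_i$ has oscillation at most $\delta/4$ on $[t_j,t_{j+1}]$. At most $C/\delta$ indices are not good. For good $j$ we have $a_{i_j}\le\min_ia_i+\delta$ on this interval. Both facts then apply and give
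\[
M_{j+1}\le a_{i_j}(t_{j+1})+C\lambda^2\le a_{i_j}(t_j+\lambda^2)+C\lambda^2\le M_j+C'\lambda^2 .
\]
Summing over $j$ gives $M_n\le\Psi(\tau,z(\tau))+C\lambda(1+1/\delta)$. It remains to take $\lambda$ small.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $\cI=\inf\cP$. This function is upper semicontinuous.

\textbf{Step 1: $\cP$ is nonempty and $\cI(T,\cdot)=g$.} Fix $z_0=(x_0,e_0)$, $K>e_0$ and $\varepsilon>0$. By the Stone-Weierstrass theorem there is a smooth cylindrical $\zeta(x)$, bounded together with its derivative, such that $g\le\zeta\le g+\varepsilon$ on $\{\cE\le K\}$. Choose a $C^1$ function $h_0\ge0$ with $h_0'\ge\delta>0$, $h_0(e_0)\le\varepsilon$, and $\zeta(x)+h_0(e)\ge g(x)$ on $\cX$. By \eqref{drift} there is a nondecreasing $C^1$ function $\Gamma$ with
\[
\langle b(x),\zeta_x\rangle+R\|\zeta_v\|+\sup_{t,U,S}|\ell|-\tfrac\delta2\cD(x)<\Gamma(\cE(x))\qquad(x\in X_1).
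\]
Put $\tilde e=e+c_0(T-t)$ and $\psi=\zeta+h_0(\tilde e)+(T-t)\Gamma(\tilde e)$. Then $\psi_e\ge\delta$ and $\psi_t=-c_0\psi_e-\Gamma(\tilde e)$. It follows that $\cH^0\psi<0$ on $\cQ$. Thus $\psi\in\cP$, and $\psi(T,z_0)\le g(x_0)+2\varepsilon$.

Proposition \ref{feedback} gives $\cV\le\cI$. In particular, $\cI$ is bounded on each $\cQ_K$.

\textbf{Step 2: $\cI$ is a subsolution.} Suppose that $\cI-\psi$ attains a global maximum, equal to $0$, at $(t_0,z_0)$ with $t_0<T$. Suppose also that $\cH^{U_0}\psi(t_0,z_0)<0$ for some $U_0\in\cU$. We make the maximum strict by adding to $\psi$ the function $|t-t_0|^2+\|x-x_0\|_Y^2$ and a small multiple of $(e-e_0)^2$.

Let $\psi^n(t,x,e)=\psi(t,P_nx,e)$. By compactness, $\psi^n\to\psi$ uniformly on each $\cQ_K$, together with first derivatives. Fix $\Psi_0\in\cP$ and $K=e_0+2$. After adding to $\psi$ a nondecreasing function of $e$ that vanishes on $[0,e_0+1]$, we may assume $\psi^n\ge\Psi_0+2$ outside $\cQ_K$ for all $n$. By Lemma \ref{test}(a), there is an open neighbourhood $O\subset\{t<T\}$ of $(t_0,z_0)$ on which $\cH^{U_0}\psi^n<0$ for all large $n$.

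On the compact set $\cQ_K\setminus O$ we have $\psi-\cI\ge3\eta$ for some $\eta\in(0,1)$. A finite covering gives $\Psi\in\cP$ such that $\Psi\le\Psi_0$ everywhere and $\Psi<\psi-2\eta$ on that set. Take $n$ large, with $|\psi^n-\psi|<\eta$ on $\cQ_K$. Then $\psi^n-\eta>\Psi$ outside $O$, so $\min\{\Psi,\psi^n-\eta\}$ belongs to $\cP$. Its value at $(t_0,z_0)$ is less than $\cI(t_0,z_0)$, which is a contradiction.

\textbf{Step 3: $\cI_*$ satisfies the supersolution inequality.} Let $\cI_*+\psi$ have a global minimum at $(t_0,z_0)$ with $t_0<T$. As in Step 2, we may assume that the minimum is strict and that $\cI_*+\psi\to\infty$ as $e\to\infty$. Choose $\Psi_j\in\cP$, and points tending to $(t_0,z_0)$, at which the values of $\Psi_j$ tend to $\cI_*(t_0,z_0)$. Since $\Psi_j\ge\cI_*$, the minimum points $(t_j,z_j)$ of $\Psi_j+\psi$ converge to $(t_0,z_0)$.

Let $\tilde\psi$ be a piece of $\Psi_j$ that equals $\Psi_j$ at $(t_j,z_j)$. The test function $\tilde\psi+\psi$ has a global minimum there. Lemma \ref{test}(c) and \eqref{drift} give
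\[
\cH(-\psi)(t_j,z_j)=\cH\tilde\psi(t_j,z_j)-(\tilde\psi+\psi)_t(t_j,z_j)<0.
\]
By Lemma \ref{test}(a), $\cH(-\psi)(t_0,z_0)\le0$.

\textbf{Step 4: Conclusion.} Let $\cW$ be a subsolution, and fix a strategy. Apply Proposition \ref{viab} on each interval of its partition in turn. This produces an outcome whose cost is at least $\cW(\tau,z)$. Hence $\cW\le\cV$. By Steps 1 and 2, $\cV=\cI$ is therefore the largest subsolution.

The two cases now give (ii), (iii), and the semicontinuity in (i). Since $\cV^-\le(\cV^+)_*$ and $(\cV^-)^*\le\cV^+$, these envelopes equal $g$ at $t=T$. Together with Step 3, this shows that $\cV^\pm$ are viscosity solutions. Proposition \ref{viab}, applied to $-\cV^-$ in case $(-)$, gives an optimal control and trajectory.

For (iv), a finite covering gives $\Psi\in\cP$ with $\Psi(\tau,\cdot)<\beta$ on $\mathcal Z$. Proposition \ref{feedback} with $\tau'=T$ then supplies the strategy. \qed

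\begin{corollary}[Dynamic programming principle]
For $\tau<\tau'\le T$,
\[
\cV^+(\tau,z)=\inf_{\text{strategies on }[\tau,\tau']}\ \sup_{\text{outcomes}}\Big\{\int_\tau^{\tau'}l\,dt+\cV^+(\tau',z(\tau'))\Big\}.
\]
\end{corollary}
\begin{proof}
The inequality $\le$ follows from Proposition \ref{viab}. The inequality $\ge$ follows from Proposition \ref{feedback} and $\cV^+=\inf\cP$.
\end{proof}

\section{Failure of uniqueness}
We now show that the two extremal solutions can differ. The proof uses the computer-assisted result quoted in Theorem \ref{external}(a).

\begin{theorem}\label{gap}
Let $\Omega$, $m\in I$, $R>0$ and $T>0$ be arbitrary, and let $F$ and $l$ satisfy \textup{(A1)} and \textup{(A2)}. There are $t_0\in(0,T)$, $v_0,v_d\in\Gd$ and $\kappa>0$ such that the following holds for
\[
g(\rho,v)=\kappa\|v-v_d\|^2_{\Vd'},\qquad z_0=\big((m,v_0),\cE(m,v_0)\big).
\]
\begin{itemize}
\item[(i)] $\cV^+(t_0,z_0)\ge\cV^-(t_0,z_0)+1$. Thus comparison fails for \eqref{HJB}, and no strategy guarantees a cost below $\cV^-(t_0,z_0)+1$.
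\item[(ii)] For every viscosity solution $\cW$, the function $\cW(t,x,\cE(x))$ is discontinuous at $(t_0,(m,v_0))$, even for the norm of $H^1\times L^2$.
\item[(iii)] The same is true of the value function obtained by selecting, in any way, one Leray-Hopf solution for each initial time, datum and control.
\end{itemize}
\end{theorem}

We first find a suitable self-similar flow on $\R^3$. We then construct a quadratic functional that controls its perturbations and can be used in any domain. Finally we build two branches in $\Omega$.

\subsection{Self-similar profiles}
Let $\mathbb P$ be the Leray projector. The field $u^\Theta(t,y)=t^{-1/2}\Theta(y/\sqrt t)$ solves the Navier-Stokes equations on $\R^3$ if
\begin{equation}\label{profile}
L_0\Theta=\mathbb P\operatorname{div}(\Theta\otimes\Theta),\qquad\operatorname{div}\Theta=0,\qquad L_0=\Delta+\tfrac12+\tfrac12\xi\cdot\nabla.
\end{equation}
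The linearization is $L_\Theta=L_0+K_\Theta$, where $K_\Theta W=-\mathbb P\operatorname{div}(\Theta\otimes W+W\otimes\Theta)$.

Let $u_*$ be solenoidal, homogeneous of degree $-1$, and smooth away from the origin. For $0\le\sigma\le1$, let $\Sigma_\sigma$ be the set of smooth solutions of \eqref{profile} with $\Theta-\sigma u_*=O(|\xi|^{-2})$ at infinity. For such a profile, $|u^\Theta|\le C(|y|+\sqrt t)^{-1}$, and the pressure given by the Riesz transforms has $L^2$ norm $Ct^{-1/4}$. The local energy identity then shows that $u^\Theta$ is a Leray solution with datum $\sigma u_*$ in the sense of \cite[Definition 3.1]{JS14}.

\begin{theorem}\label{external}
\textup{(a) (Hou, Wang and Yang \cite[Theorems 1 and 2]{HWY}.)} There are such a field $u_*$, a profile $\Theta\in\Sigma_1$, a number $\lambda>0$ and a nonzero solenoidal $W\in H^1(\R^3)$ with $L_\Theta W=\lambda W$.

\textup{(b) (Jia and \v Sver\'ak \cite[Sections 4 and 5]{JS14}.)} Each $\Sigma_\sigma$ is nonempty. For every multi-index $\alpha$ there is $C_\alpha$, independent of $\sigma\in[0,1]$ and $\Theta\in\Sigma_\sigma$, such that
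\begin{equation}\label{decay}
|\partial^\alpha(\Theta-\sigma e^\Delta u_*)(\xi)|\le C_\alpha(1+|\xi|)^{-3-|\alpha|}.
\end{equation}
\end{theorem}

We fix $u_*$ as in (a). By \eqref{decay} and the Arzel\`a-Ascoli theorem, the set $\{(\sigma,\Theta):\Theta\in\Sigma_\sigma\}$ is compact in $\R\times L^\infty$.

We need some facts about $L_\Theta$ on $L^2_\sigma(\R^3)$; compare \cite[Section 2]{JS15}. The semigroup $e^{sL_0}$ is a rescaled heat semigroup, with norm at most $e^{-s/4}$. It and its adjoint preserve the curls of Schwartz fields, so $C^\infty_{c,\sigma}$ is a core for $L_0$ and $L_0^*$. The operators $K_\Theta$ and $K_\Theta^*$ map $H^1$ into $L^2$. They therefore have relative bound zero, and $C^\infty_{c,\sigma}$ is also a core for $L_\Theta$ and $L_\Theta^*$. In particular, the eigenfunction in (a) lies in $D(L_\Theta)$.

For $0<s\le1$, the operator $e^{sL_0}K_\Theta$ is compact and has norm at most $Cs^{-1/2}\|\Theta\|_{L^\infty}$. By Duhamel's formula, $e^{L_\Theta}-e^{L_0}$ is compact and depends continuously on $\Theta\in L^\infty$. Outside the disc of radius $e^{-1/4}$, the spectrum of $e^{L_\Theta}$ thus consists of isolated eigenvalues of finite multiplicity. These are exponentials of eigenvalues of $L_\Theta$.

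Let $\omega(\Theta)$ be the logarithm of the spectral radius of $e^{L_\Theta}$. Then $\omega$ is upper semicontinuous. The condition $\omega>0$ is open, because isolated eigenvalues persist under small perturbations.

\begin{lemma}\label{dichotomy}
There are $\sigma\in[0,1]$ and $\Theta\in\Sigma_\sigma$ with $\omega(\Theta)<\frac12$ such that either $\Sigma_\sigma$ contains a second profile or $\omega(\Theta)>0$.
\end{lemma}
\begin{proof}
Call $\sigma$ good if $\Sigma_\sigma$ consists of a single profile and this profile has $\omega\le0$. Testing \eqref{profile} with $\Theta$ shows that $\Sigma_0=\{0\}$, so $0$ is good. By Theorem \ref{external}(a), $1$ is not good. Let $\sigma_0$ be the infimum of the values that are not good.

Suppose $\sigma_0$ is not good. Then $\sigma_0>0$, and the profiles for $\sigma\uparrow\sigma_0$ have a limit point $\Theta\in\Sigma_{\sigma_0}$ with $\omega(\Theta)\le0$. Hence $\Sigma_{\sigma_0}$ contains a second profile.

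Suppose $\sigma_0$ is good. Take values $\sigma_n\downarrow\sigma_0$ that are not good, and any $\Theta_n\in\Sigma_{\sigma_n}$. By compactness, $\Theta_n$ converges to the only element of $\Sigma_{\sigma_0}$. So $\omega(\Theta_n)<\frac12$ for large $n$, and the pair $(\sigma_n,\Theta_n)$ has the required property.
\end{proof}

From now on we fix this $\sigma$ and $\Theta$, and write $L=L_\Theta$ and $\omega=\omega(\Theta)$.

\subsection{A quadratic Lyapunov functional}
For solenoidal $W\in H^1(\R^3)$ put
\[
a(W)=-\|\nabla W\|^2-\tfrac14\|W\|^2-(W\cdot\nabla\Theta,W).
\]
This equals $(LW,W)$ when $W\in D(L)$.

\begin{lemma}\label{lyap}
Let $\gamma>0$, and suppose that $e^L$ has no spectrum of modulus $e^\gamma$. There are finitely many $Z_j\in C^\infty_{c,\sigma}(\R^3)$ and signs $\epsilon_j$ such that $Q(W)=\|W\|^2+\sum_j\epsilon_j(W,Z_j)^2$ satisfies
\begin{equation}\label{Q}
2a(W)+2\sum_j\epsilon_j(W,Z_j)(W,L^*Z_j)\le2\gamma Q(W)-\tfrac18\|W\|_{H^1}^2
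\end{equation}
for all solenoidal $W\in H^1$. If $\gamma>\omega$, all signs are positive. If $\gamma<\omega$, then $Q(W_*)<0$ for some $W_*\in C^\infty_{c,\sigma}$.
\end{lemma}
\begin{proof}
The form $(W\cdot\nabla\Theta,W)$ is compact on $H^1$, because $\nabla\Theta$ vanishes at infinity. Hence there are finitely many $G_k\in C^\infty_{c,\sigma}$ with
\[
2a(W)\le-\tfrac14\|W\|_{H^1}^2+\sum_k(W,G_k)^2.
\]
Put $M=L^*-\gamma$. Split $G=G_k$ as $G^-+G^+$, using the spectral projections of $e^M$ inside and outside the unit circle. The second projection has finite rank, and it vanishes if $\gamma>\omega$.

The curves $Z^-(s)=e^{sM}G^-$, $s\ge0$, and $Z^+(s)=e^{sM}G^+$, $s\le0$, are continuous and decay exponentially in the graph norm of $M$. We have
\begin{align*}
&4\int_0^\infty(W,Z^-)(W,MZ^-)\,ds-4\int_{-\infty}^0(W,Z^+)(W,MZ^+)\,ds\\
&\qquad=-2(W,G^-)^2-2(W,G^+)^2\le-(W,G)^2.
\end{align*}
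Sum over $k$. Replace the integrals by finite Riemann sums, and replace the values of $Z^\pm$ by elements of the core $C^\infty_{c,\sigma}$. The total error can be made at most $\frac18\|W\|^2$. Absorbing the positive weights into the $Z_j$ gives \eqref{Q}.

If $\gamma<\omega$, then $L$ has an eigenvector $W_1+iW_2$ whose eigenvalue satisfies $\operatorname{Re}\lambda>\gamma$. Adding \eqref{Q} for $W_1$ and $W_2$ gives $2(\operatorname{Re}\lambda-\gamma)(Q(W_1)+Q(W_2))<0$. So $Q$ takes a negative value, and by density it does so on $C^\infty_{c,\sigma}$.
\end{proof}

The functional $Q$ involves only the energy and finitely many compactly supported test fields. It can therefore be applied to Leray-Hopf solutions in $\Omega$ without any error from the boundary.

\subsection{Two branches in a bounded domain}
A trajectory with $\varphi(\tau)=m$ has $\varphi\equiv m$. Indeed, testing with $\vartheta=B_N^{-1}(\varphi-m)$ and using $f'\ge-\theta$ gives
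\[
\tfrac12\tfrac d{dt}\|\nabla\vartheta\|^2+\|\nabla\varphi\|^2\le C(1+\|\nabla u\|)\|\nabla\varphi\|\|\nabla\vartheta\|,
\]
and Gronwall's lemma applies. The velocity of such a trajectory solves the Navier-Stokes equations. We write $z[v]=((m,v),\cE(m,v))$. We use the classical local theory of strong solutions and weak-strong uniqueness \cite{Temam}.

\begin{proposition}\label{branches}
There are $v_0\in\Gd$ and $c,C,t_*>0$ with the following property. For each $T_*\le t_*$ there are Navier-Stokes solutions
\[
u_1,u_2\in C([0,T_*];\Gd)\cap L^\infty_{\mathrm{loc}}((0,T_*];\Vd),\qquad u_1(0)=u_2(0)=v_0,
\]
with forces taking values in $\cU_R$, such that:
\begin{itemize}
\item[(i)] every trajectory on $[t_1,T_*]$, $t_1>0$, that starts from $z[u_1(t_1)]$ satisfies $\|u(T_*)-u_1(T_*)\|\le CT_*$, whatever its force in $\cU_R$;
\item[(ii)] $\|u_2(T_*)-u_1(T_*)\|\ge cT_*^{1/4}$.
\end{itemize}
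\end{proposition}
\begin{proof}
\textbf{Step 1: The first branch.} We may assume $B_{3r}(0)\subset\Omega$. Let $\chi\in C_c^\infty(B_{2r})$ equal $1$ near $\bar B_r$. Let $\mathfrak B$ be Bogovskii's right inverse of the divergence on the annulus $B_{2r}\setminus\bar B_r$. Put $\tilde u=\chi u^\Theta-\mathfrak B(\nabla\chi\cdot u^\Theta)$.

By \eqref{decay}, $u^\Theta(t)\to\sigma u_*$ in $C^\infty_{\mathrm{loc}}(\R^3\setminus\{0\})$ as $t\to0$, and $|u^\Theta|\le C/|y|$. By the Riesz transform formula, the pressure $p$ converges in the same sense, and hence so does $\partial_tu^\Theta$. The field
\[
\partial_t\tilde u-\Delta\tilde u+\tilde u\cdot\nabla\tilde u+\nabla(\chi p)
\]
is supported in the annulus. Its Leray projection in $\Omega$ therefore converges in $\Gd$ to some $\Phi_0$. Also $\tilde u(t)$ converges in $\Gd$ to some $v_0$. Both limits are the same for all profiles in $\Sigma_\sigma$.

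Choose $w_1\in C^\infty_{c,\sigma}(\Omega)$ with $\|\Phi_0+w_1\|<R$, and set $u_1=\tilde u+tw_1$. Since $\|\nabla\tilde u\|\le Ct^{-1/4}$, the force $\Phi_1$ of $u_1$ tends to $\Phi_0+w_1$. Thus $\Phi_1(t)\in\cU_R$ for small $t$. For $t\le1$,
\begin{equation}\label{u1}
\|u_1-u^\Theta\|_{W^{1,\infty}(\Omega)}\le C,\qquad\|u_1\|_{L^\infty}\le Ct^{-1/2},\qquad\|\nabla u_1\|_{L^\infty}\le Ct^{-1}.
\end{equation}

\textbf{Step 2: Perturbations.} Consider a trajectory with $\varphi\equiv m$ and force $U$ that starts at a positive time. Put $w=u-u_1$ and $d=2(E-\cE(x))$. Thus $d\ge0$, and $d=0$ a.e. Use $u_1$ as a test field and combine the result with the energy inequality. This gives
\[
\tfrac d{dt}(\|w\|^2+d)\le-2\|\nabla w\|^2-2(w\cdot\nabla u_1,w)+2(U-\Phi_1,w).
\]
Such inequalities are meant in integrated form between any two times.

Extend $w$ by zero, and set $s=\log t$ and $W(s,\xi)=\sqrt t\,w(t,\sqrt t\,\xi)$. Then
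\[
\|W\|^2=t^{-1/2}\|w\|^2,\qquad\|\nabla W\|^2=t^{1/2}\|\nabla w\|^2.
\]
The rescaled difference of the forces has norm $\phi=t^{3/4}\|U-\Phi_1\|$. By \eqref{u1},
\[
\tfrac d{ds}(\|W\|^2+t^{-1/2}d)\le2a(W)+Ct\|W\|^2+2\phi\|W\|.
\]
Let $\gamma$ and $Q$ be as in Lemma \ref{lyap}. For small $t$ the fields $Z_j(\cdot/\sqrt t)$ are supported in $\Omega$. Testing the equation for $w$ with them gives
\[
\Big|\tfrac d{ds}(W,Z_j)-(W,L^*Z_j)\Big|\le C\big(\sqrt t\,\|W\|+\|W\|^2+\phi\big).
\]
Put $q=Q(W)+t^{-1/2}d$. By \eqref{Q} and Young's inequality, there are $r_*,t_*\in(0,1)$ such that
\begin{equation}\label{key}
\frac{dq}{ds}\le2\gamma q-\tfrac1{16}\|W\|_{H^1}^2+Ct^{3/2}\|U-\Phi_1\|^2\qquad\text{as long as }\|W\|\le r_*\text{ and }t\le t_*.
\end{equation}

\textbf{Step 3: Proof of (i).} Take $\gamma=\frac12>\omega$. Then $q\ge\|W\|^2$, the function $q$ has no upward jumps, and $q=0$ at $t=t_1$. Since $2\gamma<\frac32$, inequality \eqref{key} gives $q\le CR^2t^{3/2}$ for as long as $q\le r_*^2$. The constant does not depend on $t_1$. After decreasing $t_*$, the bound persists up to $t_*$. Hence $\|w\|^2\le CR^2t^2$, which proves (i).

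\textbf{Step 4: The second branch.} Suppose first that $\Sigma_\sigma$ contains a profile $\Theta'\ne\Theta$. Construct $u_2$ from $\Theta'$ as in Step 1, with the same $w_1$. Then
\[
\|u_2(T_*)-u_1(T_*)\|\ge T_*^{1/4}\|\Theta'-\Theta\|_{L^2(B_{r/\sqrt{T_*}})},
\]
which gives (ii) for small $t_*$.

Otherwise $\omega>0$, by Lemma \ref{dichotomy}. Choose $\gamma\in(0,\omega)$ admissible in Lemma \ref{lyap}, with the corresponding $Q$ and $W_*$. Decrease $r_*$ and $t_*$ so that \eqref{key} holds for this $Q$ as well. For small $t_1<T_*$ and $\alpha\ge0$, consider the strong solution with force $\Phi_1$ and $W=\alpha W_*$ at $t=t_1$. Testing its equation with $Aw$ gives
\[
\tfrac d{dt}\|\nabla w\|^2\le C\big(\|u_1\|_{L^\infty}^2\|\nabla w\|^2+\|\nabla u_1\|_{L^\infty}^2\|w\|^2+\|\nabla w\|^6\big).
\]
By \eqref{u1}, the quantity $\mathcal N=\|W\|_{H^1}^2$ satisfies $d\mathcal N/ds\le C_1\mathcal N$ as long as $\mathcal N\le r_*^2$.

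Fix $\Lambda\ge16C_1$ with $\|W_*\|^2_{H^1}\le-\Lambda Q(W_*)$. By \eqref{key}, both $Q$ and $\mathcal N+\Lambda Q$ are nonpositive and nonincreasing as long as $\mathcal N\le r_*^2$. Put $q_0=r_*^2/(2\Lambda)$. As long as $-Q\le q_0$, we then have $\mathcal N\le r_*^2/2$, and the strong solution can be continued.

Let $\alpha_*$ be the supremum of those $\bar\alpha$ such that, for all $\alpha\le\bar\alpha$, the solution exists on $[t_1,T_*]$ and satisfies $-Q<q_0$ there. Then $0<\alpha_*<\infty$, by continuous dependence and because $Q=\alpha^2Q(W_*)$ initially. The solution for $\alpha_*$ satisfies $-Q\le q_0$ on its interval of existence, so it extends to $T_*$. By the maximality of $\alpha_*$ and the monotonicity of $Q$, it has $Q=-q_0$ at $t=T_*$.

These solutions satisfy $\|w\|\le t^{1/4}$ and $\|\nabla w\|\le t^{-1/4}$, uniformly in $t_1$. Let $t_1\to0$. By the Aubin-Lions lemma, a subsequence converges in $C_{\mathrm{loc}}((0,T_*];\Gd)$ to a solution $u_2=u_1+w$ with force $\Phi_1$ and the same bounds. In particular $u_2(t)\to v_0$ as $t\to0$. At $t=T_*$ we have $q_0=-Q(W)\le C\|W\|^2$. This is (ii), with $c$ independent of $T_*$.
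\end{proof}

\subsection{Proof of Theorem \ref{gap}}
Choose $T_*<\min\{T,t_*\}$ with $CT_*<cT_*^{1/4}$. Put $t_0=T-T_*$, and translate $u_1$ and $u_2$ to the interval $[t_0,T]$. Let $v_d=u_2(T)$. The ball $\{v\in\Gd:\|v-u_1(T)\|\le CT_*\}$ is compact in $\Vd'$ and does not contain $v_d$. Let $\delta>0$ be its distance from $v_d$ in $\Vd'$.

By \eqref{energy} and (A2), $\int|l|\,dt\le M$ along all trajectories that start from any of the states $z[u_i(t)]$. The constant $M$ does not depend on $\kappa$. Choose $\kappa$ with $\kappa\delta^2\ge2M+1$, and let $t_0<t<T$.

By Proposition \ref{branches}(i), every trajectory from $(t,z[u_1(t)])$ costs at least $\kappa\delta^2-M$. From $(t,z[u_2(t)])$, the force of $u_2$ produces only the solution $u_2$, by weak-strong uniqueness. This solution costs at most $M$. Therefore
\begin{equation}\label{split}
\cV^+(t,z[u_2(t)])\le M,\qquad\cV^-(t,z[u_1(t)])\ge M+1\qquad(t_0<t<T).
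\end{equation}

As $t\downarrow t_0$, both $u_1(t)$ and $u_2(t)$ converge to $v_0$ in $L^2$. The inequality $\cV^-\le\cV^+$ and the semicontinuity in Theorem \ref{main} give $\cV^-(t_0,z_0)\le M$ and $\cV^+(t_0,z_0)\ge M+1$. This proves (i).

By Theorem \ref{main}(ii) and \eqref{split}, every viscosity solution is at most $M$ along the second branch and at least $M+1$ along the first. This proves (ii). The two cost bounds that led to \eqref{split} hold for any selection of Leray-Hopf solutions, which proves (iii). \qed

\end{document}
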